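\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\op}[2]{|#1\rangle\langle #2|}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\epsilon}

\title{Maximum likelihood suffices!\\[4pt]
\large A short proof of the Yu--Wei theorem on learning shallow-circuit states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum states of low circuit complexity escape the exponential cost of tomography. Yu and Wei proved that the output of an $n$-qubit circuit with light cones of size $k$ is robustly determined by its $k$-qubit marginals, and that it can be learned to precision $\eps$ by random Pauli measurements on $\cO(10^k n^2\eps^{-4}\log\binom nk)$ copies. We give a short, self-contained proof that needs neither overlapping tomography nor the concentration theorems behind it. It rests on the fact that a pure state stays pure when some of its qubits are measured rather than discarded. The Cauchy--Schwarz inequality then shows that the distribution of the measurement outcomes controls the state, so it is enough to output the most likely circuit. The argument also improves the bound to $\cO(k^2 4^k n^2\eps^{-2}\log(n/\eps))$, with the same measurements and no knowledge of the circuit structure.
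\end{abstract}

\section{Introduction}

The cost of learning a physical system should reflect the complexity of the process that produced it. A general state of $n$ qubits can only be learned from exponentially many copies~\cite{HHJ16}. The output of a shallow circuit has a short description, and one hopes to learn it from few copies, using only the single-qubit measurements available on present devices.

Yu and Wei~\cite{YW23} showed that this is possible. Let $k$ bound the size of the light cones of the circuit. Their main result has two parts. First, a state whose $k$-qubit marginals are all within $\eps^2/(4n)$ of those of the output state is within $\eps$ of that state~\cite[Theorem~5.3]{YW23}. Second, random Pauli measurements on $\cO(10^k n^2\eps^{-4}\log\binom nk)$ copies suffice for tomography, and $\log\binom nk$ can be replaced by $\log n$ if the circuit structure is known~\cite[Theorem~5.4]{YW23}. The first part is a brief parent Hamiltonian argument, with precedents in~\cite{CPF10,RF21}.

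Most of the work lies in the second part, which goes through overlapping tomography~\cite{CW20}. The analysis in~\cite{Yu20,YW23} computes the variance and the bounded differences of a linear estimator by summing over Pauli weights. It then applies McDiarmid's inequality and checks that every basis occurs often enough on every set of $k$ qubits. The shortest alternative we know uses the confidence regions of de Gois and Kleinmann~\cite{dGK24}, which obtain the factor $10^k$ from a vector Bernstein inequality. Either way, one solves the tomography problem for arbitrary mixed states of $k$ qubits, where $10^k$ is essentially optimal~\cite{ADLY25}, and then fits a global state to the estimates.

Later work has gone in other directions. For circuits on lattices, the papers~\cite{HLB24,LL24,KKR24} give computationally efficient algorithms by more involved arguments. Among them, \cite{KKR24} states a sample bound proportional to $\eps^{-2}$, up to logarithms, with an unspecified constant in the exponent of the locality factor. Zhao et al.~\cite{ZLK23} learn states of bounded gate complexity by hypothesis selection in a net of circuits, but their measurements are entangled across the qubits.

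This paper proves both parts of the Yu--Wei theorem \emph{without estimating any marginal}. For the first part we keep the known argument, which takes a few lines once the Hamiltonian formalism is removed, and we claim no novelty for it. Our contribution is to replace overlapping tomography by one deterministic inequality, Lemma~\ref{lem:pauli}. After that, we round the gates and take a union bound over the resulting circuits. A single argument covers known and unknown structure, and it lowers $10^k\eps^{-4}$ to $k^24^k\eps^{-2}$, up to a logarithm. Yu and Wei asked whether $\eps^{-4}$ is necessary with local measurements~\cite[Section~5.2]{YW23}. For tomography it is not, on any interaction graph.

The intuition is as follows. The output state is annihilated by $n$ local projectors. To examine one of them, the earlier proofs discard the outcomes outside its support, which leaves a mixed state. We condition on those outcomes instead. What remains is a \emph{vector} on $k$ qubits, still annihilated by the projector, and two vectors can be compared directly from their outcome distributions. The conditioning occurs only in the analysis, so the learner never has to locate the light cones.

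Conditioning on the outcomes of most qubits is an established idea in state certification~\cite{HPS24,DLH25} and pure-state tomography~\cite{GGH26}. Related comparisons of classical and quantum Fisher information appear in~\cite{MCH26}. The net of circuits is as in~\cite{ZLK23}, and the analysis of likelihood tests through the Hellinger distance is classical~\cite{Che52,LeC73}. To our knowledge, Lemma~\ref{lem:pauli} and the resulting proof are new.

\section{Preliminaries}

\subsection{States and distances}

For a unit vector $\ket\psi$ we write $\psi=\op\psi\psi$. The marginal of a state $\rho$ on a set $s$ of qubits is $\rho_s$. The Euclidean, operator and trace norms are $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_1$. The probabilities that two states assign to a measurement event differ by at most half the trace norm of their difference. For pure states,
\begin{equation}\label{eq:pure}
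\|\psi-\phi\|_1=2\sqrt{1-|\langle\psi|\phi\rangle|^2}\le 2\,\big\|\ket\psi-\ket\phi\big\|.
\end{equation}
Writing $\rho$ as a mixture of pure states, and using the triangle inequality and the concavity of the square root, gives the Fuchs--van de Graaf bound
\begin{equation}\label{eq:fvdg}
\|\psi-\rho\|_1^2\le 4\big(1-\bra\psi\rho\ket\psi\big).
\end{equation}

\subsection{Random Pauli measurements}

A \emph{random Pauli measurement} measures each qubit in the eigenbasis of $\sigma_X$, $\sigma_Y$ or $\sigma_Z$, chosen uniformly and independently. Let $\cX$ be the set of the six eigenvectors. On $m$ qubits, the outcome is a product vector $\ket x$ with $x\in\cX^m$. For vectors $u,v$ on $m$ qubits, not necessarily normalized, put
\[
p_u(x)=3^{-m}|\langle x|u\rangle|^2,
\qquad
h(u,v)=\big\|\sqrt{p_u}-\sqrt{p_v}\big\|.
\]
Since $\sum_x\op xx=3^mI$, we have $\|\sqrt{p_u}\|=\|u\|$. For unit vectors, $p_u$ is the outcome distribution and $h$ is the Hellinger distance.

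We use the usual inversion formula~\cite{GKKT20,HKP20}:
\begin{equation}\label{eq:inv}
\op uu=\sum_{x\in\cX^m}p_u(x)\,S_x,
\qquad
S_x=\bigotimes_{j=1}^m\big(3\op{x_j}{x_j}-I\big),
\qquad
\|S_x\|_\infty=2^m.
\end{equation}
Indeed, on one qubit the identity $A=\frac13\sum_x\bra xA\ket xS_x$ is immediate for $A=I,\sigma_X,\sigma_Y,\sigma_Z$. It extends to $m$ qubits by tensor products and linearity. Each factor of $S_x$ has eigenvalues $2$ and $-1$.

\subsection{Quantum circuits}

Throughout, $n\ge2$ and $D\ge1$. A circuit of depth $D$ is a product $U=U_D\cdots U_1$ of layers, each a tensor product of arbitrary one- and two-qubit gates. Its output is $U\ket{0^n}$. As in~\cite{YW23}, we set
\[
k=\begin{cases}
2^D&\text{if gates may join any two qubits,}\\
2D&\text{if gates join neighbors on a chain,}\\
\gamma_2(D)&\text{if gates join neighbors on the square lattice.}
\end{cases}
\]
Here $\gamma_2(D)$ is the largest size of a set grown from one lattice site in $D$ rounds, where in each round every member may recruit one neighbor. In all three cases $D\le k$.

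\begin{observation}\label{obs:net}
For $0<\eta<1$ there is a finite set $\cC_\eta$ of unit vectors, with
\[
\log|\cC_\eta|=\cO\big(nD\log(nD/\eta)\big),
\]
such that the gates of any depth-$D$ circuit can be changed, keeping their positions, so that its output moves by at most $\eta$ in Euclidean norm and lies in $\cC_\eta$.
\end{observation}

\begin{proof}
A gate is a point of $[-1,1]^{8}$ or $[-1,1]^{32}$. Cut these cubes into $M=(nD/\eta)^{\cO(1)}$ cells of diameter at most $\eta/(nD)$, and select a unitary from each cell that contains one. Let $\cC_\eta$ consist of the outputs of all depth-$D$ circuits of selected gates. Such a circuit is specified by a partner and a gate for each qubit in each layer, so $|\cC_\eta|\le(nM)^{nD}$. Any depth-$D$ circuit has at most $nD$ gates, and replacing one by the representative of its cell moves the output by at most $\eta/(nD)$.
\end{proof}

\section{A property of Pauli measurements on pure states}

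The following lemma takes the place of overlapping tomography. If a vector satisfies a local constraint, then every vector with a similar outcome distribution nearly satisfies it, however many qubits there are.

\begin{lemma}\label{lem:pauli}
Let $P$ be an orthogonal projector acting on a set $s$ of at most $k$ qubits. For all vectors $u,v$ with $Pu=0$,
\[
\|Pv\|\le 2^{k+1}\,h(u,v).
\]
\end{lemma}

\begin{proof}
Suppose first that there are no qubits outside $s$. We may assume $v\ne0$ and $\|u\|\le\|v\|$. Indeed, shrinking a longer $u$ to the length of $v$ projects $\sqrt{p_u}$ onto the ball of radius $\|v\|$, which contains $\sqrt{p_v}$, and so does not increase $h(u,v)$. By~\eqref{eq:inv} and the Cauchy--Schwarz inequality,
\begin{align*}
\|Pv\|\,\|v\|
=\big\|P\big(\op vv-\op uu\big)\big\|_\infty
&\le 2^k\sum_x|p_v(x)-p_u(x)|\\
&\le 2^k\,h(u,v)\,\big\|\sqrt{p_u}+\sqrt{p_v}\big\|
\le 2^{k+1}\,h(u,v)\,\|v\|,
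\end{align*}
as required.

If there are $r$ qubits outside $s$, condition on their outcome $y\in\cX^r$. That is, put $u_y=3^{-r/2}(I_s\otimes\bra y)u$, and define $v_y$ in the same way. Then $Pu_y=0$, $p_u(x,y)=p_{u_y}(x)$ and $p_v(x,y)=p_{v_y}(x)$. Using $\sum_y\op yy=3^rI$ and the first case,
\[
\|Pv\|^2=\sum_y\|Pv_y\|^2\le 4^{k+1}\sum_y h(u_y,v_y)^2=4^{k+1}h(u,v)^2.\qedhere
\]
\end{proof}

\section{Learning a state prepared by a shallow circuit}

We first recall the local constraints satisfied by the output of a circuit. They are the terms of the parent Hamiltonian in~\cite{RF21,YW23}.

\begin{lemma}\label{lem:cone}
Let $\ket\psi$ be the output of a depth-$D$ circuit. There are orthogonal projectors $P_1,\dots,P_n$, each acting on at most $k$ qubits, such that $P_i\ket\psi=0$ and, for every state $\rho$,
\[
\|\psi-\rho\|_1^2\le4\sum_{i=1}^n\tr(P_i\rho).
\]
\end{lemma}

\begin{proof}
Write $\ket\psi=U\ket{0^n}$ and put $P_i=U\op11_iU^\dagger$, so that $P_i\ket\psi=0$. Every nonzero bit string contains a $1$, so $I-\op{0^n}{0^n}\le\sum_i\op11_i$. Conjugating by $U$ gives $I-\psi\le\sum_iP_i$, and~\eqref{eq:fvdg} gives the inequality.

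The projector $P_i$ acts on the set grown from $\{i\}$ by adding, at each layer, the gate partners of the current members. This set at most doubles at each layer. On a chain it is an interval that gains at most one qubit at the first layer and two at each later one. On the square lattice it grows as in the definition of $\gamma_2(D)$. Its final size is therefore at most $k$.
\end{proof}

The first part of the Yu--Wei theorem is immediate.

\begin{theorem}\label{thm:marginals}
Let $\ket\psi$ be the output of a depth-$D$ circuit, and let $\eps>0$. Every state $\rho$, pure or mixed, satisfies at least one of the following:
\begin{enumerate}
\item $\|\psi-\rho\|_1<\eps$;
\item $\|\psi_s-\rho_s\|_1\ge\frac{\eps^2}{2n}>\frac{\eps^2}{4n}$ for some set $s$ of $\min(k,n)$ qubits.
\end{enumerate}
\end{theorem}

\begin{proof}
If the first alternative fails, Lemma~\ref{lem:cone} gives an $i$ with $\tr(P_i\rho)\ge\eps^2/(4n)$. For any $s$ containing the support of $P_i$, we have $\tr(P_i\rho)=\tr\big(P_i(\rho_s-\psi_s)\big)\le\frac12\|\rho_s-\psi_s\|_1$.
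\end{proof}

\subsection{Tomography}

Together, Lemmas~\ref{lem:pauli} and~\ref{lem:cone} show that, for the output $\ket\chi$ of a depth-$D$ circuit and any pure state $\ket\phi$,
\begin{equation}\label{eq:key}
\|\chi-\phi\|_1^2\le4\sum_{i=1}^n\big\|P_i\ket\phi\big\|^2\le 4^{k+2}\,n\,h(\chi,\phi)^2.
\end{equation}
It remains to identify a classical distribution, which we do by maximum likelihood.

\begin{algorithm}[ht]
\caption{Tomography by maximum likelihood}\label{alg:ml}
\KwIn{$N$ copies of $\ket\psi$, the depth $D$, and a failure probability $\delta$}
Apply a random Pauli measurement to each copy, obtaining $x^{(1)},\dots,x^{(N)}\in\cX^n$\;
Return a state $\ket{\hat\psi}$ maximizing $L_\phi=\prod_{t=1}^Np_\phi(x^{(t)})$ over $\ket\phi\in\cC=\cC_{\delta/(2N)}$\;
\end{algorithm}

\begin{theorem}\label{thm:tomography}
Let $0<\eps\le1$ and $0<\delta<1$. For a sufficiently large absolute constant $A$, put
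\[
N=\Big\lceil A\,\frac{k^2\,4^k\,n^2}{\eps^2}\,\log\frac n{\eps\delta}\Big\rceil.
\]
If $\ket\psi$ is the output of a depth-$D$ circuit, of known or unknown structure, then Algorithm~\ref{alg:ml} achieves $\|\hat\psi-\psi\|_1<\eps$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Round the circuit as in Observation~\ref{obs:net}, obtaining $\ket\chi\in\cC$ within $\delta/(2N)$ of $\ket\psi$. The gates keep their positions, so~\eqref{eq:key} holds for $\chi$ with the same $k$.

Suppose for the moment that the measured state is $\chi$, and fix $\ket\phi\in\cC$ with $\|\chi-\phi\|_1\ge\eps/2$. Summing over sequences of $N$ outcomes, and using~\eqref{eq:key} in the last step, we get
\[
\Pr(L_\phi\ge L_\chi)
=\sum_{L_\phi\ge L_\chi}L_\chi
\le\sum\sqrt{L_\chi L_\phi}
=\Big(1-\frac{h(\chi,\phi)^2}{2}\Big)^{N}
\le\exp\Big(-\frac{N\eps^2}{128\cdot4^kn}\Big).
\]
By the union bound, $\|\hat\psi-\chi\|_1<\eps/2$ with probability at least $1-\delta/2$, provided that
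\begin{equation}\label{eq:N}
N\ge\frac{128\cdot4^kn}{\eps^2}\,\log\frac{2|\cC|}{\delta}.
\end{equation}
This condition holds for large $A$, because $D\le k$ and hence
\[
\log\frac{2|\cC|}\delta
=\cO\Big(nD\log\frac{nDN}\delta\Big)
=\cO\Big(nk^2\,\log A\,\log\frac n{\eps\delta}\Big).
\]

Finally, $\|\ket\psi^{\otimes N}-\ket\chi^{\otimes N}\|\le\delta/2$ by the triangle inequality. By~\eqref{eq:pure}, measuring $\psi$ instead of $\chi$ changes the probability of any event by at most $\delta/2$. So $\|\hat\psi-\chi\|_1<\eps/2$ with probability at least $1-\delta$. Since $\|\chi-\psi\|_1\le\delta/N\le\eps/2$, the theorem follows.
\end{proof}

Theorem~\ref{thm:tomography} contains both bounds of~\cite[Theorem~5.4]{YW23}, in all three geometries. Take $\delta=1/3$. Since $k^24^k=\cO(10^k)$ and $\log(3n/\eps)=\cO(\eps^{-2}\log n)$, we obtain:
\begin{enumerate}
\item $N=\cO\big(10^kn^2\eps^{-4}\log n\big)$, their bound for known structure;
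\item $N=\cO\big(10^kn^2\eps^{-4}\log\binom nk\big)$, their bound for unknown structure, as $n\le\binom nk$ for $k<n$.
\end{enumerate}
In the degenerate case $k\ge n$, we have $k^24^k\log n=\cO(10^k)$, so the logarithm can be dropped from both bounds.

\section{Conclusion and Discussion}

The learnability of shallow-circuit states from Pauli measurements comes down to inequality~\eqref{eq:key}, which bounds the trace distance linearly in the Hellinger distance of the outcomes. Purity is essential to it. Let $\psi$ be a one-qubit pure state that is not a Pauli eigenstate, and let $P=I-\psi$. The mixture $\rho=(1-t)\psi+tP$ has $\tr(P\rho)=t$, while the squared Hellinger distance between the two outcome distributions is only $\cO(t^2)$. Lemma~\ref{lem:pauli} thus fails for mixed states, and this is the square that is lost by passing to marginals.

Overlapping tomography remains the appropriate tool when the input may be an arbitrary mixed state, as in the complexity test of~\cite[Theorem~5.5]{YW23}. We have not reproved that application. Like~\cite{YW23}, we bound only the number of copies, and the search in Algorithm~\ref{alg:ml} is not claimed to be efficient.

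Up to the logarithm, the dependence on $\eps$ in Theorem~\ref{thm:tomography} matches the lower bound $\Omega(n/\eps^2)$ noted in~\cite{YW23}. It would be interesting to know whether the factor $n$ can be removed from~\eqref{eq:key} while keeping a factor $2^{\cO(k)}$. The same proof would then give a nearly optimal dependence on $n$ at constant depth.

\end{document}
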